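# Cutting Plane Methods for Second Order Stochastic Dominance Constraints Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case iteration count, in exact arithmetic, of the modified cutting plane method of Meskarian, Fliege and Xu on linear problems with $n$ variables and $N$ equally likely scenarios. For one criterion, a benchmark with $D$ distinct values and $N\ge 3n+1$, we show that the worst-case number of cuts lies between $(N/3n)^n$ and $D(eN/n)^n$. The lower bound holds for every benchmark, on portfolio problems that satisfy the Slater condition and have unique iterates. On a family with returns in $[-1,1]$ it remains exponential when a violation of order $n^{-6}$ is tolerated. We also show that adding only the deepest cut and adding a cut for every violated threshold can each be exponentially faster than the other. Finally, when the number of criteria grows with $n$, the cutting surface method with most violated weights can also need exponentially many iterations.

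**AMS Classification:** 90C15 and 90C60

**Keywords:** Second order dominance, multivariate stochastic dominance, cutting plane method, cutting surface method, iteration complexity, portfolio optimization

## 1 Introduction

A stochastic dominance constraint requires the outcome of a decision to be preferable to a random benchmark. Dentcheva and Ruszczyński introduced such constraints for scalar outcomes in [2] and for vector outcomes in [3]. With $N$ scenarios, a linear second order stochastic dominance (SSD) constraint can be written as a system of inequalities indexed by subsets of the scenarios. The standard approach is to generate these inequalities as they are needed.

Klein Haneveld and van der Vlerk [8] used this form of Kelley's method [6] for integrated chance constraints, and Künzi-Bay and Mayer [9] used it for conditional value at risk. Rudolf and Ruszczyński [13] and Fábián et al. [4] applied it to SSD models. For multivariate constraints, Homem-de-Mello and Mehrotra [5] proposed a cutting surface method, which generates weight vectors. Meskarian, Fliege and Xu [11], extending Sun et al. [16], proposed a modified cutting plane method that adds only the deepest cut at each iteration. They suggest in [11, Remark 1] that this cut is the most effective one and that further cuts may reduce efficiency.

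These methods often stop after few iterations, but the guarantees of finite termination come from counting the possible cuts; see [15] for a recent example. We know of no superpolynomial lower bound for them. The classical lower bound for Kelley's method [12, Example 3.3.1] uses a nonpolyhedral function and an unfavorable choice among many solutions of each master problem. For the related L-shaped method, Birge and Louveaux [1] gave upper bounds for the single-cut and multicut versions and observed that neither always needs fewer iterations.

We ask how many cuts the method of [11] can actually generate, and whether the additional cuts help or hurt. Our contributions are as follows.

- For every scalar benchmark on $N\ge3n+1$ equally likely scenarios, we construct a portfolio problem with $n+1$ assets on which the method generates at least $(N/3n)^n$ cuts. Every master problem has a unique solution. When $n$ and the number of benchmark values are fixed, this gives the exact worst-case order $N^n$.
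- On a well scaled subfamily, the method needs $3(2^n-1)$ cuts to reach an inverse polynomial tolerance. The level method [10], applied to the exact penalty function, needs polynomially many iterations.
- We give instances on which the deepest cut rule needs exponentially many master problems while cutting at every violated threshold needs two. On other instances the latter rule needs exponentially many while the deepest cut rule needs four.
- With $n$ variables, $3n$ scenarios and $6n-1$ criteria, the cutting surface method with most violated weights can generate $3(2^n-1)$ weight vectors.

Our construction borrows from Klee and Minty [7] the idea of making each new variable repeat the whole run of the previous ones. The difficulty here is that all old cuts are retained. They have to become redundant before a run can be repeated, and this must be arranged with only a few new scenarios per variable.

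Section 2 states the problem and gives the basic construction. Section 3 proves the complexity results. Section 4 works through a small example, and Section 5 concludes.

## 2 Problem formulation

We write $(a)_+=\max(a,0)$, and $S=\{\nu\in\mathbb R^m_+:\nu_1+\dots+\nu_m=1\}$. Throughout, $X$ is a polytope and $f$ is affine. There are $N$ equally likely scenarios. In scenario $i$ the outcome is an affine function $G^i:X\to\mathbb R^m$ and the benchmark is $Y^i\in\mathbb R^m$. We consider

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad \nu^TG(x)\succeq_{(2)}\nu^TY,\ \ \forall\nu\in S. \tag{2.1}
$$

Define

$$
H(x,\nu,\eta):=\frac1N\sum_{i=1}^N(\eta-\nu^TG^i(x))_+-\frac1N\sum_{i=1}^N(\eta-\nu^TY^i)_+ .
$$

By [2, Proposition 3.2], the constraint in (2.1) holds if and only if $H(x,\nu,\nu^TY^j)\le0$ for all $\nu\in S$ and all $j$. We call $\eta=\nu^TY^j$ a *threshold*. A weight $\nu$, a threshold $\eta$ and a nonempty set $J$ of scenarios define the *cut*

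$$
\frac1N\sum_{i\in J}(\eta-\nu^TG^i(x))-\frac1N\sum_{i=1}^N(\eta-\nu^TY^i)_+\le0. \tag{2.2}
$$

Let $\psi(x)$ be the maximum of the left hand side over all cuts. A point $x\in X$ is feasible exactly when $\psi(x)\le0$. Otherwise $\psi(x)$ is the largest value of $H$ over weights and thresholds. As in [11], the Slater constraint qualification (SCQ) means that $\psi(\bar x)<0$ for some $\bar x\in X$.

When $m=1$ we omit $\nu$, denote the ordered benchmark values by $b_1\le\dots\le b_N$, and put $b_{N+1}=+\infty$ and $B_k=b_1+\dots+b_k$. The following lemma is the familiar passage from thresholds to tail sums, in the form that we need.

**Lemma 2.1** *Let $m=1$ and $\psi(x)>0$. Let $\eta$ maximize $H(x,\cdot)$ over the thresholds and let $J=\{i:G^i(x)<\eta\}$. Then $\eta\le b_{|J|+1}$, the cut (2.2) is $\sum_{i\in J}G^i\ge B_{|J|}$, and $J$ maximizes $B_{|J|}-\sum_{i\in J}G^i(x)$.*

**Proof.** The set $J$ is nonempty because $H(x,\eta)>0$. For $1\le k\le N$ we have $k\eta-\sum_i(\eta-b_i)_+\le B_k$, with equality if and only if $b_k\le\eta\le b_{k+1}$. Hence, for every nonempty $J'$,

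$$
B_{|J'|}-\sum_{i\in J'}G^i(x)\le NH(x,b_{|J'|})\le NH(x,\eta)\le B_{|J|}-\sum_{i\in J}G^i(x).
$$

So $J$ is a maximizer. Taking $J'=J$ forces equality throughout, which gives the other two assertions. ∎

### 2.1 A family of nested cuts

Fix integers $n\ge1$ and $L\ge2$, and put

$$
q=2L-1,\qquad R=8qn,\qquad c_k=(2R^q)^{k-n}\quad(k=1,\dots,n).
$$

Let $I_k=\{1,\dots,k\}\times\{1,\dots,q\}$. For $y\in\mathbb R^n_+$ and $(k,j)\in I_n$ define

$$
g_{(k,j)}(y):=R^{-j}y_k-1,\qquad W_{k,j}:=\{(k,j),(k,j+1),\dots,(k,q)\}.
$$

We define lists $\mathcal L_k$ of nonempty subsets of $I_k$. The list $\mathcal L_0$ is empty. The list $\mathcal L_k$ consists of blocks $j=1,\dots,q$, in this order:

- for odd $j$, block $j$ consists of the sets $J\cup W_{k,j}$, with $J$ running through $\mathcal L_{k-1}$, followed by $W_{k,j}$;
- for even $j$, block $j$ consists of $W_{k,j}$ alone.

The odd blocks repeat the previous list, and the even blocks will make the preceding repetition redundant. The length $T_k$ of $\mathcal L_k$ satisfies $T_k=LT_{k-1}+q$. Thus

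$$
T_n=(2L-1)\frac{L^n-1}{L-1}\ \ge\ L^n . \tag{2.3}
$$

For $\delta\ge0$ and a sequence $\beta=(\beta_1,\beta_2,\dots)$ in $[0,\frac12]$, let $C(J;\delta,\beta)$ denote the inequality

$$
\sum_{i\in J}g_i(y)\ge\delta+\beta_1+\dots+\beta_{|J|}.
$$

**Lemma 2.2** *Let $0\le k\le n$, $0\le\delta\le1+\frac32q(n-k)$ and $\mathcal L_k=(J_1,\dots,J_{T_k})$. For $0\le t\le T_k$, the problem*

$$
\min_{y\in\mathbb R^k_+}\ \sum_{l=1}^kc_ly_l\quad\text{s.t.}\quad C(J_s;\delta,\beta),\ \ s=1,\dots,t,
$$

*has a unique solution $y^t$. Its coordinates are at most $R^{q+1}/4$, and the following hold at $y^t$.*

*(i) If $t<T_k$, then $g_i\le-\frac34$ for $i\in J_{t+1}$. There are distinct indices $i_1,\dots,i_r\in I_k\setminus J_{t+1}$, possibly none, with $g_{i_s}=\beta_{|J_{t+1}|+1+s}$. All other $i\in I_k$ have $g_i\ge\frac34$.*

*(ii) If $t=T_k$ and $k\ge1$, then $g_{(k,q)}=\delta+\beta_1$ and $g_{(k-s,q)}=\beta_{1+s}$ for $s=1,\dots,k-1$. All other $i\in I_k$ have $g_i\ge\frac34$.*

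The proof is given in the Appendix.

## 3 Complexity of the solution methods

We describe three methods by one scheme. All computations are exact.

**Algorithm 3.1** *Start with no cuts and $t=0$.*

*Step 1. Solve the master problem: minimize $f$ over $X$ subject to all constraints added so far. Stop if it is infeasible; otherwise let $x_t$ be a solution.*

*Step 2. If $\psi(x_t)\le0$, stop. Otherwise, for each $j$ choose $\nu_j\in S$ maximizing $H(x_t,\nu,\nu^TY^j)$, and put $\eta_j=\nu_j^TY^j$. Call $j$ violated if this maximum is positive. The cut of $j$ is (2.2) with $\nu_j$, $\eta_j$ and $J=\{i:\nu_j^TG^i(x_t)<\eta_j\}$.*

*Step 3. Apply one of the following rules, fixed in advance. Then increase $t$ and return to Step 1.*

- *(A) Add the cut of one most violated $j$.*
- *(B) Add the cuts of all violated $j$.*
- *(C) Add the whole constraint $H(x,\nu_j,\eta_j)\le0$ for one or more violated $j$.*

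Rule (A) is the modified cutting plane method of [11], in its form for a linear objective. Rule (B) is the multicut alternative discussed in [11, Remark 1]. Rule (C) is the cutting surface method of [5] with most violated weights.

### 3.1 The modified cutting plane method

We begin with the counting bound.

**Proposition 3.1** *Let $\dim X=n$, where $1\le n\le N$, and suppose that the pairs $(\nu_j,\eta_j)$ are always chosen from a finite set $\mathcal V$. Then rule (A) generates at most $|\mathcal V|(eN/n)^n$ cuts.*

**Proof.** No cut is generated twice. Fix $(\nu,\eta)$ and put $a_i=\eta-\nu^TG^i$. Any $n+1$ of these functions satisfy a relation $\sum\lambda_ia_i\equiv\kappa$ on $X$ with $\lambda\neq0$. After a change of sign, either $\kappa<0$, or $\kappa=0$ and some $\lambda_i>0$. In both cases there is no $x\in X$ at which, among these indices, $a_i(x)>0$ holds exactly when $\lambda_i>0$.

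Thus the family of sets $\{i:a_i(x)>0\}$ shatters no set of $n+1$ indices. By Sauer's lemma [14], it has at most $\sum_{k\le n}\binom Nk\le(eN/n)^n$ members. ∎

Let $D$ be the number of distinct benchmark values. For $m=1$ we have $|\mathcal V|\le D$. For general $m$, the function $H(x,\cdot,\cdot)$ is convex on each cell of the subdivision of $S\times\mathbb R$ by the hyperplanes $\eta=\nu^TY^j$. The maximizers may therefore be chosen among its vertices, as in [5], and then $|\mathcal V|\le\binom{D+m}{m}$.

By a *portfolio problem* we mean (2.1) with $m=1$, where $X$ is the unit simplex, $G$ is the portfolio return and $f=-\mathbb E[G]$. We now state the main result.

**Theorem 3.1** *Let $n\ge1$, $L\ge2$ and $N\ge(2L-1)n+1$. For every scalar benchmark on $N$ equally likely scenarios there is a portfolio problem with $n+1$ assets such that*

*(i) the SCQ holds;*

*(ii) under rule (A) every master problem has a unique solution, and exactly $T_n$ cuts are generated, however ties between thresholds are resolved;*

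*(iii) if the $N$ benchmark values are distinct, at least $T_n$ cuts are generated after every sufficiently small perturbation of the asset returns.*

**Proof.** An increasing affine change of units, applied to all returns and to the benchmark, does not affect the algorithm. So we may assume that $0\le b_1\le b_N\le\frac12$.

Let $x=(x^0,\dots,x^n)$ be the portfolio, and put

$$
U=nR^{q+1},\qquad y_k=Ux^k\ \ (k\ge1),\qquad \sigma=\sum_{j=1}^qR^{-j}<1.
$$

The simplex becomes $\{y\ge0:\sum_ky_k\le U\}$. Label $qn$ of the scenarios by $I_n$ and one more by $*$, and set

$$
G^i=g_i(y)\ \ (i\in I_n),\qquad G^*=1+2U-\sum_{k=1}^n(\sigma+c_k)y_k. \tag{3.4}
$$

In any remaining scenario set $G^i=1$. Affine functions on the simplex are linear in $x$, so this defines asset returns. Note that $G^*\ge1$, and that $\sum_iG^i$ equals a constant minus $c^Ty$. The objective is therefore to minimize $c^Ty$.

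Part (i). At $\bar x=(0,\frac1n,\dots,\frac1n)$ all returns are at least $1$. Hence $\psi(\bar x)\le-1/(2N)$.

Part (ii). Apply Lemma 2.2 with $k=n$, $\delta=0$ and $\beta_s=b_{\min(s,N)}$. Suppose that the cuts generated so far are $C(J_s;0,\beta)$ for $s\le t$, which is true for $t=0$. The point $y^t$ lies in the simplex, so it is the unique solution of the master problem.

Let $t<T_n$. By Lemma 2.2(i),

$$
\psi(x_t)\ge H(x_t,b_1)\ge\frac{3}{4N}. \tag{3.5}
$$

Let $\eta\in[0,\frac12]$ be any most violated threshold. Since $b$ is nondecreasing, the selected set has the form $J=J_{t+1}\cup\{i_1,\dots,i_s\}$ for some $s\ge0$. If $s\ge1$, then Lemma 2.1 gives

$$
G^{i_s}(x_t)=b_{|J_{t+1}|+1+s}=b_{|J|+1}\ge\eta,
$$

which contradicts $i_s\in J$. Hence $J=J_{t+1}$, and by Lemma 2.1 the new cut is $C(J_{t+1};0,\beta)$.

For $t=T_n$, Lemma 2.2(ii) shows that $n$ of the returns are $b_1,\dots,b_n$ and that all others exceed $b_N$. This point is feasible, and the algorithm stops.

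Part (iii). Let $t<T_n$, and let $J$ maximize $B_{|J|}-\sum_{i\in J}G^i(x_t)$. Adding or removing one index shows that $G^i\le b_{|J|}$ on $J$ and $G^i\ge b_{|J|+1}$ off $J$. Thus $J$ consists of $J_{t+1}$ and some number $s$ of the indices $i_1,\dots,i_r$. If $s\ge1$, one of them has return at least $b_{|J|+1}>b_{|J|}$, which is impossible. So $J_{t+1}$ is the unique maximizer.

Each of the finitely many master problems has a compact domain, a unique solution, and a point $\bar x$ satisfying its cuts strictly. After a small perturbation of the returns, all of its solutions are therefore close to $x_t$. At these solutions $J_{t+1}$ is still the unique maximizer, with a positive value. By Lemma 2.1 and induction, the same $T_n$ sets are selected. ∎

**Corollary 3.1** *Let $N\ge3n+1$, and fix a scalar benchmark on $N$ equally likely scenarios with $D$ distinct values. The largest number $\mathcal T$ of cuts generated by rule (A), over all problems (2.1) with this benchmark and $\dim X=n$, satisfies*

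$$
\Big(\frac N{3n}\Big)^n\le\mathcal T\le D\Big(\frac{eN}{n}\Big)^n .
$$

*In particular, $\mathcal T=\Theta(N^n)$ when $n$ and $D$ are fixed.*

**Proof.** Take $L=\lfloor(N+n-1)/2n\rfloor$. Then $L\ge2$, $(2L-1)n+1\le N$ and $L\ge(N-n)/2n\ge N/3n$. Apply Theorem 3.1, (2.3) and Proposition 3.1. ∎

**Remark 1** (i) For a constant benchmark, rules (A) and (B) coincide with each other and with the method of [8] for an integrated chance constraint with zero right hand side. The lower bound thus applies to these methods too.

(ii) Repeating the criterion $m$ times gives the same lower bound for rule (A) for every $m$.

### 3.2 Comparison with the level method

One might suspect that the long run consists of negligible corrections, which a stopping tolerance would remove. The next result shows that it survives an inverse polynomial tolerance.

**Corollary 3.2** *For $n\ge2$ there are portfolio problems with $n+1$ assets, $3n+1$ scenarios, benchmark zero and rational returns in $[-1,1]$ of $O(n\log n)$ bits, and numbers $\epsilon_n=\Theta(n^{-6})$, with the following properties.*

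*(i) Each of the first $3(2^n-1)$ iterates of rule (A) has $\psi(x_t)>\epsilon_n$.*

*(ii) Let $\rho=1+2/\epsilon_n$ and let $f^*$ be the optimal value. The level method applied to $f+\rho\psi_+$ finds a point with $\psi\le\epsilon_n$ and $f\le f^*+\epsilon_n$ in a number of iterations polynomial in $n$.*

**Proof.** Take $L=2$ and $Y=0$ in (3.4), and divide all returns by $1+2U$. Here $R=24n$ and $U=nR^4$. Put $\epsilon_n=1/(2N(1+2U))$. Part (i) follows from (3.5).

For part (ii), note that $\psi(\bar x)\le-\epsilon_n$ and $|f|\le1$. If $\psi(x)=\theta>0$, then moving the fraction $\theta/(\theta+\epsilon_n)$ of the way from $x$ to $\bar x$ gives a feasible point. This increases $f$ by at most $2\theta/\epsilon_n$. Hence

$$
f+\rho\psi_+\ge f^*+\psi_+\quad\text{on }X,
$$

and every $\epsilon_n$-minimizer of the penalty function has the required properties.

The level method finds an $\epsilon$-minimizer of a convex function with Lipschitz modulus $\Lambda$, on a compact convex set of diameter $d$, in $O(\Lambda^2d^2/\epsilon^2)$ iterations [10]. Here $\Lambda\le(1+\rho)\sqrt{n+1}$ and $d=\sqrt2$. ∎

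### 3.3 One cut or many

In the rest of this section $L=2$, so that $q=3$ and $T_n=3(2^n-1)$.

**Theorem 3.2** *For every $n\ge1$ there are two problems (2.1), each with $m=1$, a benchmark taking two values, at most $n+3$ variables and at most $3n+4$ scenarios, that satisfy the SCQ and have the following properties.*

*(i) On the first, rule (B) solves $2$ master problems and rule (A) solves $T_n+2$.*

*(ii) On the second, rule (A) solves $4$ master problems and rule (B) solves at least $T_n+2$.*

**Proof.** We first show how to encode two constraints by two thresholds. Let $a_0,a_1,\dots,a_p$ be affine on $X$. Choose $K$ with $|a_i|<K$ for $i\ge1$ and $|a_0-\sum_{i\ge1}a_i|<K$ on $X$. Take $N=p+2$ scenarios, with outcomes

$$
-a_1,\ \dots,\ -a_p,\qquad K,\qquad 2K+\sum_{i\ge1}a_i-a_0 .
$$

Let the benchmark be $3K$ in one scenario and $0$ in the others. All outcomes are below $3K$, and the last two are positive. Hence

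$$
NH(x,0)=\sum_{i\ge1}(a_i)_+,\qquad NH(x,3K)=a_0 .
$$

The corresponding cuts are $\sum_{i\in J}a_i\le0$, with $J=\{i\ge1:a_i(x_t)>0\}$, and $a_0\le0$. The SCQ holds if all of $a_0,\dots,a_p$ are negative at some point.

In both parts, $y\in[0,R^4]^n$ and $P=7R^3$. When identifying master solutions we may ignore the upper bounds on $y$, because the solutions found satisfy them. We also use $\sum_kc_k<2$.

Part (i). Add a variable $v\in[0,2]$, and let

$$
f=c^Ty+Pv,\qquad a_i=-g_i(y)-2v\ \ (i\in I_n),\qquad a_0=(1-v)/2 .
$$

The SCQ holds at $v=2$. The first iterate is $(y,v)=(0,0)$. Rule (B) adds $v\ge1$ at once, and its second iterate $(0,1)$ is feasible.

Under rule (A), suppose that the cuts so far are $\sum_{i\in J_s}a_i\le0$ for $s\le t$. A point with $v=h>0$ is not optimal: setting $v=0$ and raising every $y_k$ by $2hR^3$ preserves the cuts and lowers $f$. So the master solution is $(y^t,0)$, where $y^t$ is given by Lemma 2.2 with $\delta=0$ and $\beta=0$.

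For $t<T_n$ we have $\sum_{i\in I_n}(a_i)_+\ge\frac34>a_0$, so the next cut is that of $J_{t+1}$. At $t=T_n$ the cut $v\ge1$ is added, and the next iterate is the feasible point $(0,1)$.

Part (ii). Add variables $v\in[0,2]$, $w\in[0,3]$ and $z\in[-1,1]$. Let

$$
f=c^Ty+Pv+w-z,\qquad a_0=z/2,
$$

and let $a_1,\dots,a_p$ be the functions

$$
-g_i(y)-2v-2z\ \ (i\in I_n),\qquad 1-v,\qquad 1-w .
$$

The SCQ holds at $(v,w,z)=(2,2,-1)$.

Under rule (A), $y$ stays at $0$ and the iterates $(v,w,z)$ are

$$
(0,0,1),\quad(0,2,1),\quad(1,1,1),\quad(1,1,0).
$$

The cuts between them are $v+w\ge2$, $v\ge1$ and $z\le0$. The last point is feasible.

Rule (B) adds both $v+w\ge2$ and $z\le0$ at the first iteration. Suppose that it has since added

$$
\sum_{i\in J_s}\big(-g_i(y)-2v-2z\big)+1-v\le0,\qquad s=1,\dots,t.
$$

Raising $z$ lowers $f$ and relaxes these cuts, so every master solution has $z=0$. If $v=h>0$, set $v=0$ and $w=2$, and raise every $y_k$ by $3hR^3$. This preserves the cuts and changes $f$ by at most $(6R^3+1-P)h<0$.

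Hence the master solution is $(y^t,0,2,0)$, where $y^t$ is now given by Lemma 2.2 with $\delta=1$ and $\beta=0$. Only the threshold $0$ is violated there. For $t<T_n$, its cut is the next one of the displayed form. The run therefore passes through all of $t=0,\dots,T_n$ after its first iterate. ∎

### 3.4 The cutting surface method

If the weights are chosen at vertices, rule (C) adds at most $\binom{D+m}m$ constraints. Its iteration count is thus polynomial for fixed $m$. We show that this fails when $m$ grows.

**Theorem 3.3** *For every $n\ge1$ there is a problem (2.1) with $n$ variables, $3n$ scenarios and $6n-1$ criteria that satisfies the SCQ, and on which each of the rules (A), (B) and (C) solves exactly $3(2^n-1)+1$ master problems. All master solutions and all weights selected in Step 2 are unique.*

**Proof.** Let $p=N=3n$, $X=[0,R^4]^n$ and $f=c^Ty$. Number the elements of $I_n$ from $1$ to $p$, giving $(n,3)$ the number $p$. Every set in $\mathcal L_n$ then contains $p$. Put $a_i=-g_i\le1$.

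Write a weight vector as $\nu=(u_1,\dots,u_p,w_1,\dots,w_{p-1})$, and let $w_p=0$ and $\omega_i=u_i+2w_i$. Define $Y^1,\dots,Y^p$ and $G^1$ by the identities

$$
\nu^TY^l=2\sum_{i=1}^p(\omega_l-\omega_i),\qquad \nu^TG^1(y)=-\sum_{i=1}^pu_ia_i(y).
$$

In the other scenarios let every component of $G$ equal $4p$, which exceeds every threshold. Put

$$
\alpha=\sum_iu_ia_i,\qquad \omega_*=\min_i\omega_i,\qquad \mu=\min_l\nu^TY^l=-2\sum_i(\omega_i-\omega_*).
$$

Call $\nu$ *balanced* if all the $\omega_i$ are equal. Every threshold $\eta$ satisfies $\eta\ge\mu$, so

$$
NH(y,\nu,\eta)\le(\eta+\alpha)_+-(\eta-\mu)\le(\alpha+\mu)_+ . \tag{3.6}
$$

Equality holds for balanced $\nu$, since then $\nu^TY\equiv0$.

Consider $y^t$ from Lemma 2.2, with $\delta=0$, $\beta=0$ and $t<T_n$. Let $A=J_{t+1}$. Then $a_i\ge\frac34$ on $A$ and $a_i\le0$ off $A$. We determine the maximizer of $\alpha+\mu$ over $S$.

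The balanced points of $S$ are

$$
u_i=\frac{2s_i}{p+\sum_ls_l},\qquad w_i=\frac{1-s_i}{p+\sum_ls_l},\qquad s\in[0,1]^p,\ s_p=1 .
$$

Put $\theta=\sum_{i\in A}a_i/(p+|A|)\in(0,\frac12]$. At a balanced point, $\alpha-2\theta$ has the sign of $\sum_is_i(a_i-\theta)-p\theta$. This expression is maximized only when $s$ is the indicator of $A$, where it equals zero. Call the resulting weight $\nu^A$. Its value of $\alpha+\mu$ is $2\theta>0$.

Now let $\nu$ be unbalanced with $\alpha+\mu>0$. Scale down each pair $(u_i,w_i)$ until $\omega_i=\omega_*$. This lowers $\alpha$ by at most $\sum_i(\omega_i-\omega_*)$ and raises $\mu$ by twice that amount. The new vector has a larger positive value, so it is nonzero, and normalizing it to $S$ increases the value further. Hence $\nu^A$ is the unique maximizer of $\alpha+\mu$ on $S$.

By (3.6), Step 2 selects $\nu^A$ for every $j$. Since $(\nu^A)^TY\equiv0$, each of the three rules adds exactly the inequality $\sum_{i\in A}a_i\le0$. This is $C(J_{t+1};0,0)$. By induction the iterates are $y^0,\dots,y^{T_n}$. At the last one all $a_i\le0$, so it is feasible by (3.6).

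It remains to verify the SCQ. At $y=(R^4,\dots,R^4)$ all $a_i<0$. Then $\alpha+\mu<0$ on $S$, because either $\mu<0$, or $\nu$ is balanced and $u_p>0$. The left hand side of (2.2) is at most $(\alpha+\mu)/N$ if $1\in J$, and it is negative if $1\notin J$. By compactness of $S$, $\psi(y)<0$. ∎

## 4 An academic example

**Example 4.1** Take $n=L=2$ and $Y=0$ in Theorem 3.1. There are three assets and seven scenarios, and $R=48$. Put $\sigma_j=\sum_{l=j}^3R^{-l}$ and $d=47/49$, and write $kj$ for scenario $(k,j)$. Table 4.1 lists the exact run of rule (A).

| $t$ | $y_1$ | $y_2$ | Scenarios in the new cut |
|---|---|---|---|
| 0 | $0$ | $0$ | 11, 12, 13, 21, 22, 23 |
| 1 | $6/\sigma_1$ | $0$ | 12, 13, 21, 22, 23 |
| 2 | $5/\sigma_2$ | $0$ | 13, 21, 22, 23 |
| 3 | $4/\sigma_3$ | $0$ | 21, 22, 23 |
| 4 | $1/\sigma_3$ | $3/\sigma_1$ | 22, 23 |
| 5 | $0$ | $2/\sigma_2$ | 11, 12, 13, 23 |
| 6 | $(3+d)/\sigma_1$ | $2/\sigma_2$ | 12, 13, 23 |
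| 7 | $(2+d)/\sigma_2$ | $2/\sigma_2$ | 13, 23 |
| 8 | $(1+d)/\sigma_3$ | $2/\sigma_2$ | 23 |
| 9 | $1/\sigma_3$ | $1/\sigma_3$ | stop |

Table 4.1: Iterates of the modified cutting plane method.

The restart occurs at $t=5$. Every earlier cut involving $y_1$ contains scenario 21, whose return has become large. Those cuts no longer restrict $y_1$, which returns to zero and repeats its run.

## 5 Conclusion

For one criterion and a bounded number of benchmark values, the counting bound for the modified cutting plane method is attained up to a factor $C^n$, with $C$ a constant. The Slater condition and uniqueness of the iterates do not prevent this. Neither the deepest cut rule nor the multicut rule has an iteration count bounded by a polynomial in the problem size and the count of the other. The cutting surface method can also be exponential when there are many criteria.

These are worst-case results, and they say nothing about random instances. We have not closed the factor $D$ in Corollary 3.1. We have also not determined whether an exponential lower bound with unique iterates holds at a tolerance independent of $n$.

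## 6 Appendix

**Proof of Lemma 2.2.** We use induction on $k$, for all admissible $\delta$ and $\beta$ at once. For $k=0$ there is nothing to prove. Let $k\ge1$, and write $W_j=W_{k,j}$ and $o_j=|W_j|=q-j+1$. Call the cuts of the sets $W_j$ *pure*, and the other cuts *mixed*. Each problem has a solution, because $c>0$ and all sufficiently large $y$ are feasible.

*Step 1: the pure cuts.* The cut of $W_j$ is $y_k\ge\tau_j$, where

$$
\sum_{l=j}^q(R^{-l}\tau_j-1)=\delta+\beta_1+\dots+\beta_{o_j}. \tag{6.7}
$$

Put $\tau_0=0$. From (6.7),

$$
R^{-j}\tau_j\le\delta+\tfrac32q\le1+\tfrac32qn\le R/4.
$$

At $y_k=\tau_j$ we therefore have $g_{(k,l)}\le-\frac34$ for $l>j$. For $j\ge1$, substituting this in (6.7) gives $g_{(k,j)}\ge\frac34(q-j)\ge0$. Thus $R^j\le\tau_j\le R^{j+1}/4$ for $j\ge1$, and the $\tau_j$ increase. In summary, at $y_k=\tau_j$,

$$
g_{(k,l)}\le-\tfrac34\ \ (l>j),\qquad g_{(k,j)}\ge\tfrac34\ \ (1\le j<q),\qquad g_{(k,l)}\ge R-1\ \ (l<j). \tag{6.8}
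$$

Fix $t$, and let $j\in\{0,\dots,q\}$ be the number of pure cuts among the first $t$ cuts. Together with $y_k\geq0$, they amount to $y_k\ge\tau_j$.

*Step 2: the mixed cuts of blocks $l<j$ are redundant.* The set of such a cut contains $(k,l)$. For $y\ge0$ with $y_k\ge\tau_j$, its left hand side is at least $R-qk$, by (6.8) and $g_i\ge-1$. Its right hand side is at most $1+\frac32q(n-k)+\frac12qk$. The cut holds because $R\ge1+\frac32qn$.

*Step 3: every solution has $y_k=\tau_j$.* Suppose that $y$ is feasible with $y_k=\tau_j+h$ and $h>0$. Lower $y_k$ by $h$, and raise each of $y_1,\dots,y_{k-1}$ by $hR^q$. The pure cuts still hold. The left hand side of a mixed cut loses at most $h\sum_lR^{-l}\le h$. It gains at least $h$, because its set meets $I_{k-1}$. The objective changes by

$$
h\Big(R^q\sum_{l<k}c_l-c_k\Big)<0,
$$

so $y$ is not optimal.

We now fix $y_k=\tau_j$ and consider two cases. In each, the remaining problem is an instance of the lemma for $k-1$. This gives uniqueness and the bound on the coordinates, and it remains to check (i) and (ii). When $k=1$, the statements below about $I_{k-1}$ are empty.

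*Case 1: $j$ is even.* Then $j<q$. The first $t$ cuts include the first $t'$ mixed cuts of block $j+1$, for some $0\le t'\le T_{k-1}$. All earlier mixed cuts are redundant by Step 2.

Put $o=o_{j+1}$. At $y_k=\tau_j$, the cut of $J\cup W_{j+1}$ is $C(J;\delta',\beta')$, where

$$
\delta'=\delta+\beta_1+\dots+\beta_o-\sum_{i\in W_{j+1}}g_i,\qquad \beta'_s=\beta_{o+s}.
$$

By (6.8), $\frac34\le\delta'\le\delta+\frac32q$, so the induction hypothesis applies.

If $t'<T_{k-1}$, the next set is $J_{t+1}=J'\cup W_{j+1}$, where $J'$ is the next set of $\mathcal L_{k-1}$. Since $\beta'_{|J'|+1+s}=\beta_{|J_{t+1}|+1+s}$, assertion (i) follows from (i) for $k-1$ and from (6.8).

If $t'=T_{k-1}$, the next set is $W_{j+1}$. By (ii) for $k-1$,

$$
g_{(k-1,q)}=\delta'+\beta_1'\ge\tfrac34,\qquad g_{(k-1-s,q)}=\beta_{o+1+s}\ \ (s=1,\dots,k-2).
$$

All other indices of $I_{k-1}$ have $g_i\ge\frac34$. Together with (6.8), this is (i).

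*Case 2: $j$ is odd.* Then $J_t=W_j$, because even blocks contain no mixed cuts. By Step 2, the only mixed cuts that matter are those of block $j$. By (6.7), at $y_k=\tau_j$ they become $C(J;0,\beta')$ for all $J$ in $\mathcal L_{k-1}$, with $\beta'_s=\beta_{o_j+s}$. Assertion (ii) for $k-1$ gives

$$
g_{(k-s,q)}=\beta_{o_j+s},\qquad s=1,\dots,k-1,
$$

and $g_i\ge\frac34$ for the other indices of $I_{k-1}$.

If $j<q$, the next set is $W_{j+1}$, which has $o_j-1$ elements. Together with (6.8), this is (i).

If $j=q$, then $t=T_k$ and $o_j=1$, and (6.7) reads $g_{(k,q)}=\delta+\beta_1$. Together with (6.8), this is (ii). ∎
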